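\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}

\title{Optimal estimation of a finite mixing tail from Poisson mixture counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Summary.}
A Poisson mixture whose mixing distribution lies in the Weibull domain of attraction belongs to no domain of attraction itself. We determine how accurately the tail index and the endpoint of the mixing distribution can nevertheless be estimated from $n$ independent counts with a known exposure $T\ge1$. Over classes defined by a Hall-type second-order condition, we obtain the minimax rates for every $T$. The only case left open is the endpoint when the exposure is very long and all admitted tail indices are at most $2$. The rates are powers of a single length, of order $(\log\log n/\log n)^2$ for fixed $T$ and $T^{-1/2}(\log n)^{-3/2}$ when $T$ is a small power of $n$. For fixed $T$, one explicit estimator is rate optimal on all these classes and consistent on the whole Weibull domain. For $T=1$, we also show that no estimator based on the $n^{o(1)}$ largest counts is rate optimal, and we estimate the extreme value index of the mixing distribution consistently in all three domains of attraction.

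\section{Introduction}

Counts of insurance claims, sequencing reads or animals on a site usually vary more than a Poisson model allows. Poisson mixtures account for this by giving each unit its own intensity $\lambda$, drawn from a mixing distribution $F$ (Karlis and Xekalaki, 2005). The tail of $F$ describes the riskiest policies or the richest sites. One would like to know whether the intensities have an upper limit, where it lies, and how many units come close to it. Only the counts are available to answer these questions.

Extreme value theory sorts tails into the Weibull, Gumbel and Fr\'echet domains of attraction, and Anderson (1970) showed that a discrete distribution may miss all three. Perline (1998) gave conditions under which a Poisson mixture stays in the domain of its mixing distribution. Valiquette et al.\ (2023) showed that the Weibull domain is never preserved. If $F$ has a finite endpoint $x_0$ and tail index $\alpha$, the counts have the tail of a Poisson distribution with mean $x_0$, and $\alpha$ survives only in a regularly varying factor. They found that generalized Pareto fits to such counts are often rejected. They proposed to look for a way of recognizing a finite tail from their asymptotic formula, and to study means that grow with the sample size, as in Anderson et al.\ (1997). However, their results go from $F$ to the counts, and do not say how much a sample of counts reveals about $\alpha$ and $x_0$.

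When the intensities are observed directly, this question is classical (Hall, 1982; Hall and Welsh, 1984; Drees, 1998). For Poisson mixtures, optimal rates are known for a smooth mixing density on a known interval, at fixed exposure (Hengartner, 1997) and at growing exposure (Fathallah, 2026), and for $F$ in Wasserstein distance (Miao et al., 2021). Latent extremes have been studied under asymptotically negligible noise (Morozov, 2022) and with a parametric latent tail (Yue et al., 2026). The closest problem is endpoint estimation under additive Gaussian errors. There, Goldenshluger and Tsybakov (2004) and Brunel et al.\ (2021) use a corrected sample maximum, and the latter leave a gap between their upper and lower bounds. We know of no optimal rate for the tail parameters of a Poisson mixing distribution in the Weibull domain.

This article provides these rates. Suppose that $n$ units are each observed for a time $T\ge1$, and that the tail of $F$ at relative distance $y$ from $x_0$ is proportional to $y^\alpha(1+O(y^\rho))$, with $\alpha$ in a known interval $[\alpha_1,\alpha_2]$. We show that the minimax rates are $r^\rho$ for $\alpha$ and $r^{1+\rho}$ for $x_0$, where $r=r(n,T)$ is the explicit length in Definition~\ref{def:r}. For the endpoint at exposures above $n^{2/(\alpha_2+2\rho)}$, the lower bound requires $\alpha_2>2$. The length $r$ is much smaller than density estimation would suggest. At fixed exposure, a mixing density is resolved on the scale $\log\log n/\log n$, and $r$ is the square of this scale. For $T=1$, we prove that this accuracy cannot be reached from the $n^{o(1)}$ largest counts.

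Section~\ref{sec:main} introduces the classes of mixing distributions, constructs the estimator and proves the matching lower bound. Section~\ref{sec:practice} examines the cost of discarding the counts below a high threshold. It then gives an estimator of the extreme value index of $F$ that requires no prior knowledge of which domain $F$ belongs to. Section~\ref{sec:end} lists the questions that remain.

\section{Poisson mixture tail estimation}\label{sec:main}

We first fix the notation and collect some facts on polynomials. Next, we estimate $\alpha$ and $x_0$ from the factorial moments of the counts. Finally, we show that the resulting rates cannot be improved.

\subsection{Theoretical foundations}

Let $(\lambda_i,X_i)$, $1\le i\le n$, be independent copies of $(\lambda,X)$, where $\lambda$ has distribution $F$ on $[0,\infty)$ and $X\mid\lambda\sim\mathrm{Poisson}(T\lambda)$. The exposure $T\ge1$ is known and may depend on $n$. Only the $X_i$ are observed. We write $\Fb$ and $\Fb_M$ for the survival functions of $\lambda$ and $X$, and $x_0$ for the right endpoint of $F$. When $0<x_0<\infty$, put
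\[
G(y)=\Fb\big(x_0(1-y)\big),\qquad 0<y<1 .
\]
Then $F$ is in the Weibull domain $\cD_-$ if and only if $G$ is regularly varying at $0$ with some index $\alpha>0$, and its extreme value index is $\gamma=-1/\alpha$ (Resnick, 1987). Rates of convergence require a second-order condition, for which we follow Hall and Welsh (1984).

\begin{definition}
Fix $0<\alpha_1<\alpha_2$, $\rho>0$ and $K>1$. The \textbf{Hall class} $\cH$ consists of the distributions $F$ with $x_0\in[1/K,K]$ such that, for some $\alpha\in[\alpha_1,\alpha_2]$ and $b\in[1/K,K]$,
\[
|G(y)-by^\alpha|\le Ky^{\alpha+\rho},\qquad 0<y<1 .
\]
\end{definition}

\noindent No density is assumed. Uniform and scaled Beta distributions belong to such classes with $\rho=1$, as do their zero-inflated versions.

\begin{definition}\label{def:r}
Let $\nu=\alpha_2+2\rho$, $T_*=n^{2/\nu}$, $L=1+\log_+(T_*/T)$ and $\ell=1+\log_+(L/T)$. The \textbf{resolution} of the sample is
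\[
r=r(n,T)=\begin{cases}
(\ell/L)^2 & \text{if } 1\le T\le L,\\
T^{-1/2}L^{-3/2} & \text{if } L<T\le T_*,\\
n^{-1/\nu} & \text{if } T>T_* .
\end{cases}
\]
\end{definition}

Unless stated otherwise, $c$ and $C$ are positive constants that may change from line to line and do not depend on $n$, $T$ or $F\in\cH$. The symbol $\asymp$ denotes equality up to such constants. In the first case of Definition~\ref{def:r} we have $L\asymp\log n$, and in the second $Te^{T}\ge T_*$. Hence $r\to0$ uniformly in $T$. Moreover,
\begin{equation}\label{eq:nr}
c\,e^{\nu L/4}\le nr^\nu\le C e^{\nu L}.
\end{equation}
Indeed, $nr^\nu=L=1$ in the third case. In the other two, $nr^\nu=(Tr^2e^{L-1})^{\nu/2}$ and $L^{-4}\le Tr^2\le L$.

We use two classical inequalities (Borwein and Erd\'elyi, 1995, Section 5.1). Let $f$ be a polynomial of degree at most $d$ with $|f|\le1$ on an interval $I$. Then $|f'|\le 2d^2/|I|$ on $I$ (Markov), and $|f|\le\exp(2d\sqrt{h/|I|})$ at real points within distance $h$ of $I$ (Chebyshev). Thus a polynomial of degree $d$ can vary on the scale $d^{-2}$ at the end of an interval. Wu and Yang (2019) exploit this effect at the known endpoint $0$ to estimate the number of unseen species. We use it at the unknown endpoint $x_0$, through a product of Fej\'er kernels of a kind familiar in approximation theory.

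Let $k$ be a power of two, and define the polynomials $q_h$ and $Q=Q_k$ by
\[
q_h(\cos^2\vartheta)=\Big(\frac{\sin h\vartheta}{h\sin\vartheta}\Big)^2,\qquad Q=\prod_{h\in\{1,2,4,\dots,k\}}q_h .
\]

\begin{proposition}\label{prop:Q}
The following hold, with constants independent of $k$.
\begin{enumerate}[(i)]
\item $Q$ has degree at most $2k-2$, $Q(1)=1$, $0\le Q\le1$ on $[0,1]$ and $Q\ge1$ on $[1,\infty)$. The absolute values of its coefficients sum to at most $64^{k-1}$.
\item On $[0,1]$ we have $|Q'|\le3k^2$ and, for every integer $p\ge1$,
\[
Q(w)+k^{-2}|Q'(w)|\le C_p\big(1+k^2(1-w)\big)^{-p}.
\]
\item For every $B>0$, we have $Q+k^{-2}|Q'|\le C_B$ on $[1,1+B/k^2]$.
\end{enumerate}
\end{proposition}

\begin{proof}
The polynomial $q_h$ has degree $h-1$, leading coefficient $4^{h-1}/h^2$ and all its zeros in $[0,1)$. It satisfies $q_h(1)=1$ and $0\le q_h(w)\le\min\{1,1/(h^2(1-w))\}$ on $[0,1]$. This gives (i).

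Markov's inequality gives $|q_h'|\le2h^2$ on $[0,1]$, and $\sum_h2h^2\le3k^2$. This proves (ii) when $k<2^p$. Otherwise, each of the $p+1$ factors of highest degree is at most $\min\{1,4^p/(k^2(1-w))\}$, and at least $p$ of them remain undifferentiated in each term of $Q'$. Finally, (iii) is Chebyshev's inequality applied to $Q$ and $Q'$.
\end{proof}

\subsection{Estimation for $F\in\cD_-$}

Write $(X)_j=X(X-1)\cdots(X-j+1)$. For a polynomial $\Phi(\lambda)=\sum_jc_j\lambda^j$, the statistic
\[
\Eh[\Phi]=\frac1n\sum_{i=1}^n\sum_jc_j\frac{(X_i)_j}{T^j}
\]
is unbiased for $\E[\Phi]=\int\Phi\,dF$. We keep both notations when the coefficients depend on the data. If $G$ were exactly a power, we would have $(x_0-\lambda)\,dF(\lambda)=\alpha\Fb(\lambda)\,d\lambda$ on $(0,x_0)$. Our estimator integrates this identity against two polynomials concentrated near $x_0$.

\begin{definition}\label{def:est}
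Let $k$ be a power of two and $m\ge1$ an integer, with $N=mk^2\ge3$. Put $S(w)=(w-1)wQ(w)$, let $S^+$ be obtained from $S$ by taking the absolute values of its coefficients, and let $\kappa=100^{-k}/\log N$. The \textbf{preliminary endpoint} is
\[
\hat z=\sup\Big\{z>0:\ \Eh\big[S((\lambda/z)^m)\big]>\kappa\,\Eh\big[S^+((\lambda/z)^m)\big]\Big\}.
\]
With $\psi(\lambda)=(\lambda/\hat z)^mQ((\lambda/\hat z)^m)$, the \textbf{estimator} $(\hat\alpha,\hat x)$ is the solution $(a,x)$ of the two linear equations
\begin{equation}\label{eq:est}
\Eh\big[(x-\lambda)\varphi(\lambda)\big]=a\,\Eh\Big[\int_0^\lambda\varphi\Big],\qquad\varphi\in\{\psi,\ \lambda\psi\}.
\end{equation}
If either step is undefined, we set $(\hat\alpha,\hat x)=(1,1)$.
\end{definition}

The error has a deterministic part and a random part. To describe them, put
\[
v=\lambda/x_0,\qquad t=N(1-v),\qquad g_N=G(1/N),\qquad G_N(t)=G(t/N)/g_N,
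\]
and $\Phi_{j,l}=v^j(m(1-v))^l$. For an integer $p>\alpha_2+1$, let
\[
\Delta_1=\int_0^N\frac{|G_N(t)-t^\alpha|}{(1+t)^p}\,dt,\qquad
\Delta_2=\frac{100^k}{g_N}\max_{j,l}\big|\Eh[\Phi_{j,l}]-\E[\Phi_{j,l}]\big| .
\]
The maximum is over $l\in\{0,1,2\}$ and $j=im+h$ with $1\le i\le2k$ and $h\in\{0,1,2\}$.

\begin{proposition}\label{prop:det}
Let $0<x_0<\infty$ and $\alpha\in[\alpha_1,\alpha_2]$. There are constants $c$ and $C$, depending only on $\alpha_1$, $\alpha_2$ and $p$, such that if $N\ge C$, $\Delta_1\le c$ and $\Delta_2\log N\le c$, then
\[
|\hat\alpha-\alpha|+N|\hat x/x_0-1|\le C(\Delta_1+\Delta_2).
\]
\end{proposition}

\begin{proof}
We regard functions of $\lambda\in[0,x_0]$ as functions of $t\in[0,N]$, and primes denote derivatives in $t$. If $f$ is Lipschitz and vanishes at $t=N$, Fubini's theorem gives
\begin{equation}\label{eq:parts}
\E[f]=-g_N\int_0^Nf'(t)G_N(t)\,dt .
\end{equation}

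\noindent(A) \emph{Localization.} Let $z=x_0(1-\tau/N)$ with $0\le\tau\le N/2$, and put
\[
w=(\lambda/z)^m=\Big(\frac{N-t}{N-\tau}\Big)^m,\qquad\psi=wQ(w).
\]
For $t\ge\tau$ we have $w+k^2|w'|\le Ce^{-(t-\tau)/k^2}$ and
\[
\tfrac12\min(t-\tau,k^2)\le k^2(1-w)\le 2(t-\tau).
\]
Since $(1+\min(x,k^2))(1+x/k^2)\ge1+x$ for $x\ge0$, Proposition~\ref{prop:Q}(ii) gives, for every $q$,
\begin{equation}\label{eq:decay}
|\psi|+|\psi'|+k^2|(S(w))'|\le C_q(1+t-\tau)^{-q},\qquad\tau\le t\le N,
\end{equation}
where $C_q$ does not depend on $\tau$. If $t\le\tau\le A\le N/2$, then $1\le w\le e^{2A/k^2}$ and $k^2|w'|\le2w$. With Proposition~\ref{prop:Q}(iii), it follows that for $\tau\le A$,
\begin{equation}\label{eq:decay2}
|\psi|+|\psi'|\le C_{q,A}(1+t)^{-q},\qquad0\le t\le N .
\end{equation}

\noindent(B) \emph{The preliminary endpoint.} For $i\le2k$ we have $\E[v^{im}]\ge(1-1/N)^{2N}g_N\ge g_N/16$. If $c\le1/32$, each of these moments is therefore estimated with relative error at most $\kappa/2$. Hence, simultaneously for all $z>0$,
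\[
|\Eh[S(w)]-\E[S(w)]|\le\tfrac\kappa2\E[S^+(w)],\qquad
\tfrac12\E[S^+(w)]\le\Eh[S^+(w)]\le\tfrac32\E[S^+(w)] .
\]
For $z\ge x_0$ we have $\E[S(w)]\le0$, so $z$ is not in the set defining $\hat z$. On the other hand, $z$ is in this set as soon as $\E[S(w)]>2\kappa\E[S^+(w)]$.

Take $\tau=A\ge1$. For $t\le A$, Bernoulli's inequality and $wQ(w)\ge1$ give $k^2S(w)\ge A-t$. Applying \eqref{eq:parts} to $(A-t)_+$ and to $k^2S(w)\mathbf 1_{\{t>A\}}$, and then \eqref{eq:decay}, we get
\begin{align*}
\frac{k^2\E[S(w)]}{g_N}&\ge\int_0^AG_N(t)\,dt-C\int_A^N\frac{G_N(t)}{(1+t-A)^p}\,dt\\
&\ge\frac{A^{\alpha+1}}{\alpha+1}-CA^\alpha-C(1+A)^p\Delta_1,
\end{align*}
with $C$ independent of $A$. Fix $A$ large and then $c$ small, so that the right side is at least $1$. By \eqref{eq:parts} again,
\[
\E[v^m]\le Cg_N\int_0^Ne^{-t/k^2}G_N(t)\,dt\le Ck^{2p}g_N .
\]
Since $(x_0/z)^{2km}\le e^{4A}$, we obtain $2\kappa\E[S^+(w)]\le C(0.64)^kk^{2p}g_N/\log N$. This is less than $g_N/k^2$ for $N$ large, whatever the value of $k$. Thus $\hat z=x_0(1-\tau/N)$ for some $\tau\in[0,A]$.

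\medskip
\noindent(C) \emph{The linear system.} From now on $z=\hat z$. The functions $\psi$ and $t\psi$ span the same space as $\psi$ and $\lambda\psi$. With $\xi=N(x/x_0-1)$, equations \eqref{eq:est} become
\begin{equation}\label{eq:sys}
\xi\hat U_l+\hat U_{l+1}=a\hat V_l\quad(l=0,1),\qquad
\hat U_l=\frac{\Eh[t^l\psi]}{g_N},\quad
\hat V_l=\frac{N}{x_0g_N}\Eh\Big[\int_0^\lambda t^l\psi\Big],
\end{equation}
where the inner integral is in the intensity variable. Let $U_l$ and $V_l$ be the same quantities with $\E$ in place of $\Eh$.

We can write $t^l\psi=k^{2l}\sum_{i=1}^{2k}c_i\Phi_{im,l}$ with $\sum_i|c_i|\le64^ke^{4A}$. Moreover,
\[
\frac m{x_0}\int_0^\lambda\Phi_{j,0}=\frac{m\,\Phi_{j+1,0}}{j+1},\qquad
\frac m{x_0}\int_0^\lambda\Phi_{j,1}=\frac{m\,\Phi_{j+1,1}}{j+1}+\frac{m^2\,\Phi_{j+2,0}}{(j+1)(j+2)} .
\]
As $j\ge m$, the differences $\hat U_l-U_l$ and $\hat V_l-V_l$ are bounded by $Ck^4(0.64)^k\Delta_2\le C\Delta_2$.

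Put $J_l=\int_0^Nt^{l+\alpha-1}\psi\,dt$. By \eqref{eq:parts}, \eqref{eq:decay2} and an integration by parts,
\[
U_l=-\int_0^N(t^l\psi)'G_N\,dt=\alpha J_l+O(\Delta_1),\qquad
V_l=\int_0^Nt^l\psi\,G_N\,dt=J_{l+1}+O(\Delta_1).
\]
So \eqref{eq:sys} is a perturbation of size $O(\Delta_1+\Delta_2)$ of the system $\xi\alpha J_l+\alpha J_{l+1}=aJ_{l+1}$, $l=0,1$. The latter has bounded coefficients and the solution $(\xi,a)=(0,\alpha)$. The absolute value of its determinant is
\[
\alpha(J_0J_2-J_1^2)=\frac\alpha2\int_0^N\!\!\int_0^N(s-t)^2(st)^{\alpha-1}\psi(s)\psi(t)\,ds\,dt .
\]
We have $\psi\ge0$, $\psi(\tau)=1$ and $|\psi'|\le C$, so $\psi\ge1/2$ on an interval $[\tau+c',\tau+2c']$ with $c'>0$ fixed. The determinant is therefore bounded away from zero, and the result follows after decreasing $c$ if necessary.
\end{proof}

It remains to control $\Delta_2$. The next bound retains the fact that only units with an intensity near $x_0$ contribute to the variance, which matters at long exposures.

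\begin{proposition}\label{prop:var}
If $m\le2\sqrt T$, $j\ge m$ and $l\le2$, then
\[
\operatorname{Var}\Eh[\Phi_{j,l}]\le\frac Cn\Big(1+\frac{2j}{Tx_0}\Big)^{j}\,\E\big[e^{-m(1-v)/2}\big],
\]
where $C$ depends only on a lower bound for $x_0$.
\end{proposition}

\begin{proof}
Write $\E_\lambda$ for expectation given $\lambda$. Let $\zeta=\lambda+\sqrt{\lambda/T}\,Z$, where $Z$ is a standard complex Gaussian variable. Then
\[
\E_\lambda\big[(1+a/T)^X(1+b/T)^X\big]=e^{(a+b)\lambda+ab\lambda/T}=\E_\lambda\big[e^{a\zeta+b\bar\zeta}\big].
\]
Comparing coefficients shows that the unbiased estimator of a real polynomial $\Phi$ from one count has conditional second moment $\E_\lambda|\Phi(\zeta)|^2$. It also shows that
\[
\E_\lambda|\zeta|^{2d}=\sum_{i=0}^d\binom di^2i!\,\lambda^{2d-i}T^{-i}\le\lambda^d(\lambda+d/T)^d .
\]
We have $m|1-\zeta/x_0|\le m(1-v)+2|Z|/\sqrt{x_0}$. The Cauchy--Schwarz inequality and the last display with $d=2j$ give
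\[
\E_\lambda|\Phi_{j,l}(\zeta)|^2\le Cv^j\Big(1+\frac{2j}{Tx_0}\Big)^j\big(1+m(1-v)\big)^4 .
\]
Now use $v^j\le e^{-m(1-v)}$ and integrate over $\lambda$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $m=\lceil\min\{\sqrt{T/L},\,n^{1/\nu}\}\rceil$ and let $k$ be the largest power of two not exceeding $\max\{1,\varepsilon L/\ell\}$, where $\varepsilon\in(0,1)$ is a sufficiently small constant depending on $\cH$. Then
\[
\lim_{D\to\infty}\ \limsup_{n\to\infty}\ \sup_{T\ge1}\ \sup_{F\in\cH}\
\PP\big(|\hat\alpha-\alpha|>Dr^\rho\ \text{ or }\ |\hat x-x_0|>Dr^{1+\rho}\big)=0 .
\]
\end{theorem}

\begin{proof}
In each case of Definition~\ref{def:r} we have $N\asymp1/r$, $m\le2\sqrt T$ and $k\le1+\varepsilon L$. For $F\in\cH$ and $n$ large, $g_N\asymp N^{-\alpha}$ and $|G_N(t)-t^\alpha|\le CN^{-\rho}(1+t)^{\alpha+\rho}$. Taking $p>\alpha_2+\rho+1$ gives $\Delta_1\le Cr^\rho$.

There are at most $18k$ pairs $(j,l)$ in $\Delta_2$, and all have $j\le4mk$. We claim that, for $n$ large,
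\[
j\log(1+2Kj/T)\le C_0(1+\varepsilon L),
\]
with $C_0$ independent of $\varepsilon$. If $T\le L$, then $m=1$ and $L/\ell\to\infty$, so the left side is at most $C_0k\ell\le C_0\varepsilon L$. If $T>L$, then $m^2\le4T/L$, so it is at most $2Kj^2/T\le128Kk^2/L$. This proves the claim.

Since $G(y)\le2Ky^\alpha$, we have $\E[e^{-m(1-v)/2}]\le Cm^{-\alpha}=Ck^{2\alpha}N^{-\alpha}$. Proposition~\ref{prop:var} and \eqref{eq:nr} now give
\[
\E\Delta_2\le C\,100^kk^{1+\alpha}e^{C_0\varepsilon L}\frac{N^{\alpha/2}}{\sqrt n}
\le Ce^{(5+C_0)\varepsilon L}\frac{r^\rho}{\sqrt{nr^\nu}}
\le Cr^\rho e^{(5+C_0)\varepsilon L-\nu L/8}.
\]
Choose $\varepsilon\le\nu/(40+8C_0)$. Then $\Delta_2=O_\PP(r^\rho)$ uniformly in $T$ and $F$. As $r^\rho\log N\to0$ uniformly, Proposition~\ref{prop:det} applies with probability tending to one.
\end{proof}

The choice of $k$ and $m$ in Theorem~\ref{thm:upper} depends on the class. In the ordinary Poisson mixture model, where the exposure is fixed, one choice serves for all classes, and consistency needs no second-order condition.

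\begin{theorem}\label{thm:fixed}
Fix $T\ge1$. Let $m=1$ and, for $n$ large, let $k$ be the largest power of two not exceeding $\log n/(3\log\log n)$. For every $F\in\cD_-$,
\[
\hat\alpha\to\alpha\qquad\text{and}\qquad\Big(\frac{\log n}{\log\log n}\Big)^2(\hat x-x_0)\to0
\]
in probability. Moreover, uniformly on each Hall class,
\[
\hat\alpha-\alpha=O_\PP\Big(\Big(\frac{\log\log n}{\log n}\Big)^{2\rho}\Big),\qquad
\hat x-x_0=O_\PP\Big(\Big(\frac{\log\log n}{\log n}\Big)^{2+2\rho}\Big).
\]
\end{theorem}

\begin{proof}
Here $N=k^2$ and $j\le2k+2$. By Proposition~\ref{prop:var}, each $\Eh[\Phi_{j,l}]$ has standard deviation at most $n^{-1/2}e^{(1+o(1))k\log k}\le n^{-1/6+o(1)}$. Both $100^k$ and $1/g_N$ are $n^{o(1)}$, so $\Delta_2=O_\PP(n^{-1/7})$.

Regular variation gives $G_N(t)\to t^\alpha$ for each $t>0$. Potter's bounds (Bingham et al., 1987, Theorem 1.5.6) and the monotonicity of $G$ give $G_N(t)\le C_F(1+t)^{\alpha+1}$ on $(0,N)$. For $p$ large, dominated convergence yields $\Delta_1\to0$. On a Hall class, the bound on $\Delta_2$ is uniform and $\Delta_1\le CN^{-\rho}$. Both statements now follow from Proposition~\ref{prop:det}.
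\end{proof}

\noindent For the scaled Beta mixtures simulated by Valiquette et al.\ (2023), the error on the endpoint is thus $O_\PP((\log\log n/\log n)^4)$, without any use of the parametric form.

\subsection{Optimality of the rates}

To prove a lower bound, we change $\alpha$ and $x_0$ within distance $r$ of the endpoint. We then hide this change by a correction further inside the support, where the Hall condition leaves more room. The correction is obtained by duality, in the spirit of Donoho and Liu (1991) and Polyanskiy and Wu (2019). It rests on the following inequality of Nikolskii type.

\begin{proposition}\label{prop:nik}
Let $\beta>0$ and $A\ge1$. If $0<2r\le R$ and $1/A\le rd^2/R\le A$, every polynomial $f$ of degree at most $d$ satisfies
\[
\sup_{[0,r]}\big(|f|+r|f'|\big)\le C_{A,\beta}\,r^{-\beta}\int_r^R|f(y)|\,y^{\beta-1}dy .
\]
\end{proposition}

\begin{proof}
Let $B=\sup_{[r,R]}|f|$. By Markov's inequality, $|f'|\le4d^2B/R$ on $[r,R]$, so $|f|\ge B/2$ on a subinterval of length $R/(8d^2)$. Hence $B\le16Ar^{-1}\int_r^R|f|$, and $r|f'|\le4AB$ on $[r,R]$. Chebyshev's inequality extends the bounds on $f$ and $f'$ to $[0,r]$, at the cost of a factor depending on $A$. This proves the case $\beta=1$, which implies the case $\beta>1$.

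For $\beta<1$, let $k$ be the largest power of two with $k^2\le\max\{1,R/(6r)\}$, so that $k\asymp d$, and put $\chi(y)=Q_k(1-y/R)$. By Proposition~\ref{prop:Q}, and because $Q_1\equiv1$, we have $\chi\ge1/2$ and $r|\chi'|\le1/2$ on $[0,r]$. Also $\chi(y)\le Cr/y\le C(y/r)^{\beta-1}$ on $[r,R]$. It suffices to apply the case $\beta=1$ to $f\chi$.
\end{proof}

We now describe the two mixing distributions to be compared. Put $\alpha=\alpha_2$, $\beta=\alpha+\rho$ and $\theta=(1+1/K)/2$, and use the variable $y=1-\lambda$. Under $F_0$, this variable has distribution function $G_0(y)=\theta y^\alpha$ on $[0,1)$, and the remaining mass is at $\lambda=0$. Clearly $F_0\in\cH$. Given small $r,\eta>0$, put $\delta=\eta r^\rho$, choose $\delta_0\in\{0,\delta\}$, and let
\[
G_*(y)=\theta r^\alpha\Big(\frac{(y/r-\delta_0)_+}{1-\delta_0}\Big)^{\alpha-\delta}\quad(0\le y\le r),\qquad G_*(y)=G_0(y)\quad(r<y<1).
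\]
For a measurable function $e$ supported in $[r,1/2]$, define $F_1$ in the same way from $G_1(y)=G_*(y)-\int_0^ye$. Let $P_0$ and $P_1$ be the probability mass functions of the two Poisson mixtures, and let $\sigma$ be the signed measure $d(G_*-G_0)$.

\begin{proposition}\label{prop:alt}
For $r$ small, $\eta\le1$ and $f$ continuously differentiable,
\begin{equation}\label{eq:sigma}
\Big|\int f\,d\sigma\Big|\le C\eta\,r^{\beta+1}\sup_{[0,r]}|f'| .
\end{equation}
Moreover, let $C_1$ be given and suppose that $|e(y)|\le C_1\eta y^{\beta-1}$. If $\eta$ and $r$ are small enough, then $F_1\in\cH$, with index $\alpha-\delta$ and endpoint $1-\delta_0r$.
\end{proposition}

\begin{proof}
On $[0,r]$, both $G_0$ and $G_*$ dominate $\theta r^\alpha((y/r-\delta_0)_+/(1-\delta_0))^\alpha$. The integrals of these three functions over $[0,r]$ differ by $O(\delta r^{\alpha+1})$. Hence $\int|G_*-G_0|\le C\delta r^{\alpha+1}$, and \eqref{eq:sigma} follows by integration by parts.

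For $\eta$ small, $|e|\le G_0'$ and $\int|e|\le1-\theta$, so $F_1$ is a probability distribution. Its endpoint is $x_1=1-\delta_0r$, and the relative distance to it is $\tilde y=(y-\delta_0r)/x_1$. For $\delta_0r\le y\le r$ we have $G_1(y)=b_1\tilde y^{\alpha-\delta}$, where $b_1=\theta r^\delta(x_1/(1-\delta_0))^{\alpha-\delta}$. Since $\delta\log(1/r)\to0$ as $r\to0$, we have $b_1\to\theta$. For the same reason, for $y=rt\in[r,1)$,
\[
\frac{G_0(y)}{b_1\tilde y^{\alpha-\delta}}=t^\delta\Big(\frac{1-\delta_0}{1-\delta_0/t}\Big)^{\alpha-\delta}=1+O\big(\delta(1+\log t)\big)=1+O(\eta y^\rho).
\]
On this range, $y\le2\tilde y$ and $|\int_0^ye|\le C\eta y^{\alpha+\rho}$. Therefore $|G_1(y)-b_1\tilde y^{\alpha-\delta}|\le C\eta\,\tilde y^{\alpha-\delta+\rho}$, and $F_1\in\cH$ for $\eta$ small.
\end{proof}

\begin{theorem}\label{thm:lower}
There is $c>0$ such that, for all large $n$, all $T\ge1$ and every estimator $\tilde\alpha$ based on $X_1,\dots,X_n$,
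\[
\sup_{F\in\cH}\PP\big(|\tilde\alpha-\alpha|\ge c\,r(n,T)^\rho\big)\ge\tfrac13 .
\]
If $T\le T_*$ or $\alpha_2>2$, every estimator $\tilde x$ also satisfies
\[
\sup_{F\in\cH}\PP\big(|\tilde x-x_0|\ge c\,r(n,T)^{1+\rho}\big)\ge\tfrac13 .
\]
\end{theorem}

\begin{proof}
Take $r=r(n,T)$. We choose $e$ so that the laws of the sample under $F_0$ and $F_1$ are at total variation distance at most $C\eta$. For a fixed small $\eta$, Le Cam's two-point argument (Tsybakov, 2009, Chapter 2) then gives the result with $c=\eta/2$. The statement on the endpoint requires $\delta_0=\delta$.

\medskip
\noindent(A) $T\le T_*$. Take $\delta_0=\delta$. For a bounded real function $g$ on the nonnegative integers, let $\|g\|$ be its norm in $L^2(P_0)$ and put $f_g(y)=\E[g(X)\mid\lambda=1-y]$. This extends to an entire function of $y$. For real $\lambda>0$ and complex $\zeta$, the Cauchy--Schwarz inequality gives
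\[
|f_g(1-\zeta)|^2=\big|\E_\lambda\big[g(X)e^{-T(\zeta-\lambda)}(\zeta/\lambda)^X\big]\big|^2\le\E_\lambda[g(X)^2]\,e^{T|\zeta-\lambda|^2/\lambda}.
\]
Since $F_0$ gives mass $\theta r^\alpha$ to $[1-r,1]$, some $\lambda$ in this interval satisfies $\E_\lambda[g(X)^2]\le\|g\|^2/(\theta r^\alpha)$.

Put $R'=8\sqrt{L/T}$ and $R=\min\{1/2,R'/4\}$. For $n$ large we have $2r\le R$, and also $R\asymp r(L/\ell)^2$ and $\log(R'/R)\asymp\ell$. The preceding bound yields
\[
|f_g(y)|\le Cr^{-\alpha/2}e^{256L}\|g\|,\qquad|y|\le R'.
\]
Let $f$ be the Taylor polynomial of $f_g$ at $0$ of degree $d=\lceil(257+\nu/2)L/\log(R'/R)\rceil$. Then $d\asymp L/\ell$, so $rd^2\asymp R$. By Cauchy's estimates,
\[
\sup_{|y|\le R}|f_g-f|+r\sup_{[0,r]}|f_g'-f'|\le Cr^{-\alpha/2}e^{-(1+\nu/2)L}\|g\| .
\]
By \eqref{eq:nr}, $R^\beta r^{-\alpha/2}\le CL^{2\beta}r^{\nu/2}\le CL^{2\beta}e^{\nu L/2}n^{-1/2}$. Proposition~\ref{prop:nik} applied to $f$, followed by \eqref{eq:sigma}, therefore gives
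\begin{equation}\label{eq:dual}
\Big|\int f_g\,d\sigma\Big|\le C_1\eta\Big(\int_r^R|f_g(y)|\,y^{\beta-1}dy+\frac{\|g\|}{\sqrt n}\Big),
\end{equation}
where $C_1$ does not depend on $g$ or $\eta$.

Regard $\int f_g\,d\sigma$ as a linear functional of the pair $(f_g,g)$ in $L^1([r,R],y^{\beta-1}dy)\oplus L^2(P_0)$. By \eqref{eq:dual} and the Hahn--Banach theorem, there are a function $e$ on $[r,R]$ and a function $h\in L^2(P_0)$ such that $|e(y)|\le C_1\eta y^{\beta-1}$, $\|h\|\le C_1\eta/\sqrt n$ and
\[
\int f_g\,d\sigma=\int_r^Rf_g(y)e(y)\,dy+\sum_jg(j)h(j)P_0(j)\qquad\text{for all bounded }g .
\]
Use this $e$ to define $F_1$, which is in $\cH$ by Proposition~\ref{prop:alt}. Taking $g=1$ gives $|\int e|\le\|h\|$. Taking indicator functions gives
\[
P_1(j)-P_0(j)=h(j)P_0(j)+\mathbf 1_{\{j=0\}}\int e .
\]
As $P_0(0)\ge1-\theta$, we conclude that $\chi^2(P_1,P_0)\le C\|h\|^2\le C\eta^2/n$. The total variation distance between the samples is thus at most $C\eta$.

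\medskip
\noindent(B) $T>T_*$. Take $e=0$, with $\delta_0=\delta$ if $\alpha>2$ and $\delta_0=0$ otherwise. The squared Hellinger distance between $F_0$ and $F_1$ is $\theta r^\alpha\int_0^1(\phi_\delta-\phi_0)^2dt$, where
\[
\phi_\delta(t)^2=(\alpha-\delta)(1-\delta_0)^{\delta-\alpha}(t-\delta_0)^{\alpha-\delta-1}\mathbf 1_{\{t>\delta_0\}} .
\]
If $\delta_0=\delta$, then $\phi_\delta(t)$ is absolutely continuous in $\delta$ and $|\partial_\delta\phi_\delta|\le C(t-\delta)^{(\alpha-\delta-3)/2}$ for $t>\delta$. If $\delta_0=0$, then $|\partial_\delta\phi_\delta|\le C(1+|\log t|)t^{(\alpha-\delta-1)/2}$. In both cases, the derivative is bounded in $L^2(0,1)$ for small $\delta$. The squared distance is therefore at most $C\delta^2r^\alpha=C\eta^2/n$. So the samples of intensities are at total variation distance at most $C\eta$, and passing to the counts cannot increase this distance.
\end{proof}

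Theorems~\ref{thm:upper} and~\ref{thm:lower} together give the minimax rates. By \eqref{eq:nr}, the counts achieve the rate $n^{-\rho/(\alpha_2+2\rho)}$ for $\alpha$, which is that of direct observation, if and only if $T/T_*$ stays bounded away from zero. Some restriction in the statement on the endpoint is necessary: with direct observations and $\alpha<2$, the sample maximum converges at the faster rate $n^{-1/\alpha}$.

These rates can be compared with those for the mixing density. The results of Hengartner (1997) and Fathallah (2026) correspond to a bandwidth $\log\log n/\log n$ at fixed exposure, and $(T\log n)^{-1/2}$ when $T$ is a small power of $n$. The resolution $r$ is the square of the first, and is smaller than the second by a factor $\log n$. The gain comes from the absence of mass on one side of $x_0$, and it is available even though $x_0$ is unknown.

\section{Practical implications}\label{sec:practice}

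We now take $T=1$ and return to the peaks-over-threshold strategy examined by Valiquette et al.\ (2023). We first bound what any method of this type can achieve in the Weibull domain. We then estimate the extreme value index of $F$ when its domain is unknown.

\subsection{Impact of the threshold on the accuracy}

\begin{theorem}\label{thm:top}
Let $T=1$ and $1\le s\le n$, and put
\[
r_s=\frac{(\log\log n)^2}{\log n\,\log(s\log n)} .
\]
There is $c>0$, independent of $s$, such that for $n$ large all estimators $\tilde\alpha$ and $\tilde x$ that depend only on the $s$ largest counts satisfy
\[
\sup_{F\in\cH}\PP\big(|\tilde\alpha-\alpha|\ge c\,r_s^\rho\big)\ge\tfrac13,\qquad
\sup_{F\in\cH}\PP\big(|\tilde x-x_0|\ge c\,r_s^{1+\rho}\big)\ge\tfrac13 .
\]
\end{theorem}

\begin{proof}
If $s>\sqrt n$, then $r_s\asymp r(n,1)$ and Theorem~\ref{thm:lower} applies. Raising a smaller $s$ to $\lceil\log n\rceil$ changes $r_s$ by a bounded factor, so we may assume $\log n\le s\le\sqrt n$. We use $F_0$ and $F_1$ as above, with $\delta_0=\delta$ and a new value of $r$.

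Let $u$ be the largest integer with $nP_0(X>u)\ge2s$. Since $\log P_0(X>u)\sim-u\log u$, we have $u\asymp\log n/\log\log n$. Put $d=\lceil2\log s/\log u\rceil$, which is at most $Cu$. Let $R=c_0d/u$, with the constant $c_0$ chosen so that $R\le1/4$, and let $r=R/(2d^2)$. Then $r\asymp r_s$.

Let $\omega(y)=(1-y)^{u+1}e^{y-1}$. On the complex disc $|y|\le2R$ we have $e^{-Cd}\le|\omega|\le e^{Cd}$. Hence a Taylor polynomial $\omega_0$ of degree $O(d)$ satisfies $|\omega_0-\omega|\le|\omega|/2$ on $|y|\le R$. On this disc, $\omega/\omega_0$ is analytic with modulus in $[2/3,2]$, so its derivative is at most $4/R$ on $[0,r]$. For a polynomial $q$ of degree at most $d+1$, apply Proposition~\ref{prop:nik} to $\omega_0q$. Together with \eqref{eq:sigma}, this gives
\[
\Big|\int\omega q\,d\sigma\Big|\le C_1\eta\int_r^R|\omega q|\,y^{\beta-1}dy .
\]
The Hahn--Banach theorem provides $e$ on $[r,R]$ with $|e(y)|\le C_1\eta y^{\beta-1}$ and $\int\omega q\,d\sigma=\int\omega q\,e\,dy$ for all such $q$. For a fixed small $\eta$, the resulting $F_1$ is in $\cH$, and $P_1(j)=P_0(j)$ for $u<j\le u+d+2$.

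Both mixing distributions are supported in $[0,1]$, so $P_i(j+1)\le P_i(j)/(j+1)$ for $i=0,1$. Therefore
\[
P_i(X>u+d+2)\le u^{-d}P_0(u+2)\le\frac{2s}{n}u^{-d}\le\frac2{ns}.
\]
The two laws of the censored sample $(\max\{X_i,u\})_{i\le n}$ are thus at total variation distance at most $2/s$, which tends to zero. With probability tending to one, at least $s$ counts exceed $u$, and then the censored sample determines the $s$ largest counts. The two-point argument completes the proof.
\end{proof}

If $s=n^{o(1)}$, then $r_s/r(n,1)\to\infty$, so no treatment of the $s$ largest counts is rate optimal. If $s$ is at most a power of $\log n$, then $r_s\asymp\log\log n/\log n$, and the attainable errors are at best the square roots of the optimal ones. This applies in particular to every correction of the sample maximum.

\subsection{Identifying the domain of attraction}

Theorem~\ref{thm:fixed} assumes that $F\in\cD_-$. To estimate $\gamma$ without knowing its sign, we modify the mean excess plot. For $i=1,2$ and integers $j\ge0$, put
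\[
W_i(j)=\E\binom{(X-j-1)_+}{i},\qquad a_j=\frac{W_2(j)}{W_1(j)},\qquad b_j=(j+1)\frac{W_1(j+1)}{W_1(j)},\qquad
\vartheta_j=\frac{a_{j+1}-a_j}{b_{j+1}-b_j}.
\]
Here $a_j$ is a weighted mean excess of the counts, and $b_j$ is an analogue of the posterior mean formula of Robbins (1956). Thus $\vartheta_j$ is the slope of $a_j$ against an intensity, which takes the place of the threshold $j$. Let $\hat\vartheta_j$ be its empirical version, and let $\hat p_j$ be the proportion of counts above $j$.

\begin{theorem}\label{thm:gamma}
Let $T=1$ and let $F$ belong to any domain of attraction, with extreme value index $\gamma\in\mathbb R$. Take $j=j_n\to\infty$ with $j\log j=o(\log n)$, and set
\[
\tilde\gamma=\frac{\log j}{\log(1/\hat p_j)},\qquad
\hat\gamma=\begin{cases}\tilde\gamma&\text{if }\tilde\gamma>1/5,\\ \hat\vartheta_j/(1+2\hat\vartheta_j)&\text{otherwise,}\end{cases}
\]
where undefined expressions are set to $0$. Then $\hat\gamma\to\gamma$ in probability.
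\end{theorem}

\begin{proof}
Since $F$ charges a compact subset of $(0,\infty)$, we have $\Fb_M(j)\ge e^{-O(j\log j)}=n^{-o(1)}$. Hence $\hat p_j/\Fb_M(j)\to1$ in probability. If $\gamma>0$, then $\Fb_M$ is regularly varying with index $-1/\gamma$ (Valiquette et al., 2023, proof of Theorem 1). If $\gamma\le0$, all moments of $X$ are finite. Thus $\tilde\gamma\to\max(\gamma,0)$. It remains to prove, for $\gamma<1/4$, that $\hat\vartheta_j\to\vartheta:=\gamma/(1-2\gamma)$. Constants below may depend on $F$.

Let $\Fb_1(x)=\int_x^\infty\Fb$, $\Fb_2(x)=\int_x^\infty\Fb_1$ and $a=\Fb_2/\Fb_1$. As $x\uparrow x_0$,
\[
\Fb(x)\Fb_2(x)/\Fb_1(x)^2\to(1-\gamma)/(1-2\gamma).
\]
This follows from Karamata's theorem if $\gamma\ne0$, and from Resnick (1987, Proposition 1.9) if $\gamma=0$. So the almost everywhere derivative $a'=\Fb\,\Fb_2/\Fb_1^2-1$ tends to $\vartheta$.

View $X$ as a unit Poisson process at time $\lambda$. Conditioning on its $(j+1)$th arrival gives
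\[
W_i(j)=\int_0^\infty\frac{x^je^{-x}}{j!}\,\Fb_i(x)\,dx .
\]
Let $\Lambda_j$ have density $x^je^{-x}\Fb_1(x)/Z_j$, where $Z_j=j!\,W_1(j)$. Then $a_j=\E a(\Lambda_j)$ and $b_j=\E\Lambda_j$. Since $\Lambda_{j+1}$ has the size-biased law of $\Lambda_j$,
\[
b_{j+1}-b_j=\frac{\operatorname{Var}\Lambda_j}{b_j},\qquad
\vartheta_j=\frac{\operatorname{Cov}(a(\Lambda_j),\Lambda_j)}{\operatorname{Var}\Lambda_j}.
\]
Given $\epsilon>0$, we can write $a(x)-\vartheta x$ as the sum of an $\epsilon$-Lipschitz function and a bounded function supported in some $[0,x_1]$ with $0<x_1<x_0$. Hence
\[
|\vartheta_j-\vartheta|\le\epsilon+C_\epsilon\big(\PP(\Lambda_j\le x_1)/\operatorname{Var}\Lambda_j\big)^{1/2}.
\]
Fix $x_1<x_2<x_3<x_0$. The density of $\Lambda_j$ is at least $cx_2^j/Z_j$ on $[x_2,x_3]$, so $\operatorname{Var}\Lambda_j\ge cx_2^j/Z_j$. Also $\PP(\Lambda_j\le x_1)\le Cx_1^j/Z_j$. It follows that $\vartheta_j\to\vartheta$.

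Finally, the $W_i(j)$ are bounded in $j$, $b_j\le j+1$ and $cx_2^j\le Z_j\le Cj!$. All denominators in the definition of $\vartheta_j$ are therefore at least $e^{-O(j\log j)}=n^{-o(1)}$. Since $\gamma<1/4$ implies $\E X^4<\infty$, the empirical versions of the $W_i$ have errors $O_\PP(n^{-1/2})$. Hence $\hat\vartheta_j-\vartheta_j\to0$ in probability.
\end{proof}

An infinite endpoint forces $\gamma\ge0$. For any fixed $\gamma_0<0$, comparing $\hat\gamma$ with $\gamma_0/2$ therefore tests a finite tail with $\gamma\le\gamma_0$ against an infinite tail in a domain of attraction. Its error probability tends to zero under each such $F$. This is a partial answer to the testing question of Valiquette et al.\ (2023), since it does not separate finite from infinite endpoints within the Gumbel domain.

\section{Conclusion and perspectives}\label{sec:end}

Poisson sampling takes a Weibull tail out of every domain of attraction, but its parameters can still be estimated. On Hall classes, $n$ counts with exposure $T$ give the tail index at the optimal rate $r^\rho$ and the endpoint at the rate $r^{1+\rho}$, which is optimal when $T\le T_*$ or $\alpha_2>2$. At unit exposure, these rates are out of reach of methods that use only the $n^{o(1)}$ largest counts.

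Three questions are left open. The first is the rate for the endpoint when $T>T_*$ and $\alpha_2\le2$. The second is whether the lower bound of Theorem~\ref{thm:top} is attained for intermediate $s$. The third is adaptation to $\alpha$ and $\rho$ when the exposure grows polynomially. Our results are also asymptotic, and the constants in Definition~\ref{def:est} were chosen to keep the proofs short. At fixed exposure $k$ grows very slowly, so a version for realistic sample sizes would need its own calibration and a numerical study.

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anderson, C. W. (1970). Extreme value theory for a class of discrete distributions with applications to some stochastic processes. \emph{J. Appl. Probab.}, 7, 99--113.

Anderson, C. W., Coles, S. G., \& H\"usler, J. (1997). Maxima of Poisson-like variables and related triangular arrays. \emph{Ann. Appl. Probab.}, 7, 953--971.

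Bingham, N. H., Goldie, C. M., \& Teugels, J. L. (1987). \emph{Regular Variation}. Cambridge University Press.

Borwein, P., \& Erd\'elyi, T. (1995). \emph{Polynomials and Polynomial Inequalities}. Springer.

Brunel, V.-E., Klusowski, J. M., \& Yang, D. (2021). Estimation of convex supports from noisy measurements. \emph{Bernoulli}, 27. arXiv:1804.09879.

Donoho, D. L., \& Liu, R. C. (1991). Geometrizing rates of convergence, II. \emph{Ann. Statist.}, 19, 633--667.

Drees, H. (1998). Optimal rates of convergence for estimates of the extreme value index. \emph{Ann. Statist.}, 26, 434--448.

Fathallah, H. (2026). Minimax rates for Poisson mixing density estimation under polynomial exposures. arXiv:2609.05567.

Goldenshluger, A., \& Tsybakov, A. (2004). Estimating the endpoint of a distribution in the presence of additive observation errors. \emph{Statist. Probab. Lett.}, 68, 39--49.

Hall, P. (1982). On estimating the endpoint of a distribution. \emph{Ann. Statist.}, 10, 556--568.

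Hall, P., \& Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.}, 12, 1079--1084.

Hengartner, N. W. (1997). Adaptive demixing in Poisson mixture models. \emph{Ann. Statist.}, 25, 917--928.

Karlis, D., \& Xekalaki, E. (2005). Mixed Poisson distributions. \emph{Internat. Statist. Rev.}, 73, 35--58.

Miao, Z., Kong, W., Vinayak, R. K., Sun, W., \& Han, F. (2021). Fisher--Pitman permutation tests based on nonparametric Poisson mixtures with application to single cell genomics. arXiv:2106.03022.

Morozov, V. (2022). Inference on extreme quantiles of unobserved individual heterogeneity. arXiv preprint.

Perline, R. (1998). Mixed Poisson distributions tail equivalent to their mixing distributions. \emph{Statist. Probab. Lett.}, 38, 229--233.

Polyanskiy, Y., \& Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

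Resnick, S. I. (1987). \emph{Extreme Values, Regular Variation, and Point Processes}. Springer.

Robbins, H. (1956). An empirical Bayes approach to statistics. \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.}, 1, 157--163.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Valiquette, S., Toulemonde, G., Peyhardi, J., Marchand, \'E., \& Mortier, F. (2023). Asymptotic tail properties of Poisson mixture distributions. arXiv:2305.17095.

Wu, Y., \& Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.}, 47, 857--883.

Yue, W., Martinez Hernandez, I., Tawn, J. A., Towe, R., \& Varty, Z. (2026). Extreme value inference with measurement error: application to earthquake magnitudes. arXiv:2611.27897.

\endgroup
\end{document}
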